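# Linear Regression with Pairwise Comparisons and No Linear Model: The Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

***Abstract*—A basic question about comparison feedback is how many numerical labels it can replace. For linear regression, the known dimension-free parametric rate requires a linear regression function and log-concave features. We drop the linear model and ask for the best linear predictor of an arbitrary regression function. With $d$ Gaussian features, $n$ labels of noise variance $\sigma^2$ and enough comparisons, we show that the minimax excess risk is $(1+o(1))\,\sigma^2d(1-n^{-1/d})/n$, uniformly in $d$. In high dimension, comparisons therefore turn the factor $d$ of least squares into exactly $\log n$. For any i.i.d. sub-Gaussian features, the constant is given by Shannon's distortion–rate function. The upper bound comes from an efficient algorithm that tolerates adversarial comparison errors and has the optimal dependence on the number of comparisons. If the features have only $q$ moments, the optimal rate is $n^{-q/(q+1)}$ up to one logarithm.**

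***Index Terms*—pairwise comparisons, agnostic regression, minimax risk, quantization**

## I. Introduction

Many learning systems can collect more than one kind of human feedback, at very different prices. A numerical label may need a laboratory test or an expert's review, while a judgment of which of two samples scores higher may take seconds. It is then important to know which part of a learning problem can be moved to the cheaper feedback.

Xu, Balakrishnan, Singh and Dubrawski [17] studied this question for linear regression. They recover the direction of the weight vector from comparisons and its length from $n$ labels. This gives mean squared error (MSE) of order $1/n$ in place of $d/n$. Their analysis needs log-concave features and an exactly linear regression function. Linearity is doubtful in applications such as their own, which predicts age from image embeddings.

Without linearity, comparisons do not determine the direction. For Gaussian features, the functions $2\,\mathrm{sign}(x_1)+\mathrm{sign}(x_2)$ and $3\,\mathrm{sign}(x_1)+\mathrm{sign}(x_2)$ order all pairs alike, but their best linear predictors are not parallel. In general, comparisons leave a whole monotone transformation unknown. Learning that transformation has the nonparametric rate $n^{-2/3}$ [18].

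We show that the best linear predictor can still be learned at almost the parametric rate, and we find the exact price. Use comparisons to cut the population into $N$ slices on which the regression function is nearly constant. Labels are then needed only for the slice averages. Their noise reaches the weight vector only through the centroids of the slices, so $d$ is replaced by the variance that $N$ centroids can explain. For sub-Gaussian features this is $O(\log N)$ in every dimension. Our upper and lower bounds meet at $N\approx\sqrt n$. We make three contributions.

- We give an efficient algorithm for arbitrary regression functions. With sub-Gaussian features, $m\ge10n\log n$ comparisons and comparison error rate $\nu$, its excess risk is $O(\frac{\log n}{n}+\frac dm+\nu\log^4\frac e\nu)$. No smoothness or anti-concentration is assumed.
- We prove lower bounds, valid also for actively chosen labels, which show that all three terms are needed, the last one up to logarithms.
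- We determine the minimax risk with its constant. For i.i.d. sub-Gaussian features with distortion–rate function $D$, and enough accurate comparisons, it is
$$(1+o(1))\,\frac{\sigma^2d}{n}\Big(1-D\Big(\frac{\log n}{2d}\Big)\Big)$$
uniformly in $d$. We also find the optimal rates for dependent, log-concave, polynomial and heavy-tailed features.

## II. Related work

The closest work is [17] and its journal version [18]. Besides the linear result, [18] treats Hölder functions by ranking followed by isotonic regression. That method has label rate $\widetilde O(n^{-2/3})$ and ranks a number of points exponential in $d$. To our knowledge, it is the best previous dimension-free label rate without a linear model. Comparisons have also been used for active classification [10], [19] and for uncoupled regression [16], where consistency is shown for uniformly distributed targets. The recent paper [7] derives efficiency bounds for a parameter of fixed dimension, using preferences between pseudo-labels.

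With labels alone, excess risk $\gamma$ requires order $d/\gamma$ queries, even if they are active [6]. Semi-supervised methods [2], [5] target the same best linear predictor as we do. They reduce the variance caused by misspecification, but the label noise still costs $\sigma^2d/n$.

Several of our tools are known. Averaging labels within strata formed by ranking is judgment post-stratification [13], and slice centroids are the basis of sliced inverse regression [11]. We adapt the analysis of QuickSort under nontransitive comparisons from [1], and we save comparisons by multilevel Monte Carlo [8]. Bounding conditional means by mutual information is familiar from [15]. The lower bounds use the van Trees inequality [9]. Our estimator for heavy tails combines a linear part with a projection, as in [20].

## III. Problem Statement

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L_q$ norm. Logarithms are natural. Unlabeled samples are drawn freely from a distribution $P_{\mathcal X}$ on $\mathbb R^d$, whitened as in [17] so that $\mathbb E[XX^T]=I_d$. The unknown regression function is $f$. Unless stated otherwise, we assume that for some constants $K$, $B$ and $\beta\ge1/2$,
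$$\|u^TX\|_q\le Kq^\beta,\qquad\|f(X)\|_q\le Bq^\beta\qquad\text{for all }|u|=1,\ q\ge2.\tag{1}$$
Sub-Gaussian features, including uniform binary ones, have $\beta=1/2$. Isotropic log-concave features have $\beta=1$ [12]. The condition on $f$ restricts only its size. It admits every measurable $f$ with $|f|\le B$ and every linear function with weights of norm at most $B/K$.

The label oracle $\mathcal O_l$ returns $Y=f(x)+\varepsilon$, with $\mathbb E[\varepsilon\mid x]=0$ and $\mathrm{Var}(\varepsilon\mid x)\le\sigma^2$. The comparison oracle $\mathcal O_c$ returns $Z\in\{-1,+1\}$, whose law depends only on the queried pair. All answers are independent given the queries. We use the agnostic noise model of [17]: for independent $X,X'\sim P_{\mathcal X}$,
$$\Pr\big[Z\cdot(f(X)-f(X'))<0\big]\le\nu.$$
The errors may be placed adversarially, and the answers need not be transitive.

The best linear predictor is $w^*=\mathbb E[Xf(X)]$. The excess squared loss of a vector $w$ is $\mathbb E[((w-w^*)^TX)^2]=|w-w^*|^2$. For a given $P_{\mathcal X}$, and label noise $\mathcal N(0,\sigma^2)$ with $\sigma>0$, define
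$$\mathcal M(m,n,\nu)=\inf_{\widehat w}\ \sup_{f,\,\mathcal O_c}\ \mathbb E|\widehat w-w^*|^2.\tag{2}$$
Here the estimator labels $n$ independent draws from $P_{\mathcal X}$ and makes at most $m$ adaptive comparisons in expectation. We write $\mathcal M^{\rm act}\le\mathcal M$ for the same quantity when it may also choose the labeled points adaptively. In both cases it may know $P_{\mathcal X}$.

Given a partition of $\mathbb R^d$ into cells of positive probability, we call $W=\mathbb E[X\mid\text{cell of }X]$ its *quantizer*. The largest variance explained by at most $N$ cells is
$$\tau(N)=\sup_W\mathbb E|W|^2=d-\inf_{c_1,\dots,c_N}\mathbb E\min_j|X-c_j|^2.\tag{3}$$
Noninteger $N$ is rounded down. Under (1), for all $N$ above a constant,
$$c\min\{d,\log N\}\le\tau(N)\le\min\{d,\,C\log^{2\beta}N\},\tag{4}$$
as we check in Appendix A. Constants $c,C>0$ depend only on $K,B,\beta,\sigma$ unless stated otherwise.

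## IV. Algorithm & Analysis

Algorithm 2 builds a binary search tree from random pivots. To *route* a point, start at the root and compare the point with the pivot there. Go right if the point wins and left otherwise, and repeat until a leaf is reached. Each pair is shown to $\mathcal O_c$ in random order.

Algorithm 1 imputes to every point the mean label of its leaf, and estimates the correlation of $X$ with the imputed value. Most points are routed only a few levels down, so an unlabeled point costs $O(1)$ comparisons on average.

---
**Algorithm 1** Sliced Regression with Comparisons

**Input:** budgets $m,n$, number of leaves $N=2^L$.

1. Run Algorithm 2 to obtain nested trees $T_1,\dots,T_N$.
2. Draw $n$ points, query their labels, and route each through $T_N$. This also routes them through every $T_t$.
3. For $0\le\ell\le L$, let $g_\ell(j)$ be the mean label in leaf $j$ of $T_{2^\ell}$, or $0$ if that leaf has no labels. Let $g_{-1}=0$.
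4. For $0\le\ell\le L$, route $M_\ell=\lceil m/(2(\ell+1)^3)\rceil$ fresh points through $T_{2^\ell}$. Let $\widehat w_\ell$ be their average of $(g_\ell-g_{\ell-1})X$, with both functions evaluated along the path of $X$.

**Output:** $\widehat w=\widehat w_0+\dots+\widehat w_L$.

---
**Algorithm 2** Pivot-Tree

**Input:** number of leaves $N$.

1. Let $T_1$ be a single leaf.
2. For $t=1,\dots,N-1$, route a fresh point through $T_t$. Form $T_{t+1}$ by storing the point as a pivot in the leaf it reaches and attaching two new leaves.

**Output:** $T_1,\dots,T_N$.

---

**Theorem 1.** *Assume (1). Let $n\ge5$ and $m\ge10n\log n$, and let $N\le\min\{n^{3/5},\nu^{-1/2}\}$ be a power of two. Algorithm 1 makes at most $m$ comparisons in expectation, and*
$$\mathbb E|\widehat w-w^*|^2\le\frac{\sigma^2\tau(N)}{n}+C\left(\frac{1}{nN^{1/10}}+\frac{\log^{4\beta+2}(eN)}{N^2}+\frac dm\right).$$

**Remarks.** (1) The largest allowed $N$ gives
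$$\mathbb E|\widehat w-w^*|^2\le C\left(\frac{\min\{d,\log^{2\beta}n\}}{n}+\frac dm+\nu\log^{4\beta+2}\frac e\nu\right).\tag{5}$$
For sub-Gaussian features and accurate comparisons, $O(\gamma^{-1}\log(1/\gamma))$ labels thus suffice for excess risk $\gamma$ in any dimension. The expected running time is $O(dm)$.

(2) The proof allows $\tau(N)$ to be replaced by the expected variance that the actual leaves explain. Suppose $X$ is Gaussian and the comparisons depend on only $k$ linear forms. Then every centroid lies in their span, and the leading term is at most $\sigma^2k/n$. So the same algorithm has label rate $1/n$ for linear models, and for single-index models with an unknown link.

(3) A canonical generalized linear model has population loss $F(v)-v^Tw^*$, where $F$ depends only on $P_{\mathcal X}$. If $F$ is $\alpha$-strongly convex on a closed convex parameter set, the minimizer of $F(v)-v^T\widehat w$ has excess loss at most $|\widehat w-w^*|^2/(2\alpha)$. Hence (5) extends to these models, a direction proposed in [17], even when they are misspecified.

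*Proof Sketch.* Let leaf $j$ have mass $p_j$ and centroid $\mu_j$. Up to a Monte Carlo error of order $d/m$, the output is $\sum_jp_j\mu_jg_L(j)$. Leaf $j$ receives about $np_j$ labels, so their noise contributes
$$\sum_jp_j^2|\mu_j|^2\frac{\sigma^2}{np_j}\le\frac{\sigma^2\tau(N)}n.$$
The bias is the correlation of $X$ with the variation of $f$ inside the leaves. This variation can be as large as $N^{-1/2}$ in $L_2$, but it is only $\widetilde O(1/N+\sqrt\nu)$ in $L_1$. Under (1), the $L_1$ norm controls the bias. Appendix A has the details. □

## V. Lower Bounds

Our first lower bound turns any quantizer into a family of functions that comparisons cannot tell apart. The second concerns the number and the accuracy of the comparisons.

**Theorem 2.** *Let $W\not\equiv0$ be a quantizer with at most $N$ cells, whose values span a space of dimension at most $k$. Put $\kappa=\mathbb E|W|^4/(\mathbb E|W|^2)^2$. For all $m,n,\nu$ and $\eta\in(0,1)$,*
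$$\mathcal M(m,n,\nu)\ge\frac{(1-\eta)^2\,\mathbb E|W|^2}{n/\sigma^2+45\kappa kN^2/(\eta B^2)},\tag{6}$$
$$\mathcal M^{\rm act}(m,n,\nu)\ge\frac{(1-\eta)^2\,(\mathbb E|W|)^2}{n/\sigma^2+45kN^2/(\eta B^2)}.\tag{7}$$
*These bounds need no tail condition on $X$. They hold with exact comparisons and $0\le f\le B$.*

The hard functions are staircases over the cells. Each step is perturbed by a function of the inner product of its centroid with an unknown vector. The perturbation is too small to change the order, so only labels carry information about that vector.

**Theorem 3.** *Let $X\sim\mathcal N(0,I_d)$. There is a universal constant $c>0$ such that, already for $|f|\le B$,*
$$\mathcal M^{\rm act}(m,n,\nu)\ge cB^2\left(\frac d{d+n+m}+\frac{\nu d}{d+n}\right).$$

In the linear model, the bound of [17] decays exponentially in $m/d$, up to logarithms, and has noise term $\nu^2$. Theorem 3 shows that both features depend on linearity. Without it, the term $d/m$ in (5) is optimal for $m\ge d$, and the noise term is optimal up to logarithms for $d\ge n$. Both theorems are proved in the Appendix.

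## VI. Exact Risk and Examples

### A. Light Tails

For a real random variable $\xi$, let
$$D(R)=\inf\{\mathbb E(\xi-V)^2:I(\xi;V)\le R\}$$
be its distortion–rate function. Let $s^2$ be the least $v$ such that $\mathbb Ee^{\lambda\xi}\le e^{v\lambda^2/2}$ for all real $\lambda$.

**Theorem 4.** *Fix $K,B,\beta,\sigma$ and let $n\to\infty$. Let $d,m,\nu$ and $P_{\mathcal X}$ depend on $n$ in any way such that (1) holds, $m\ge10n\log n$, $m/(dn)\to\infty$ and $\nu\le1/(n\log^{4\beta+4}n)$.*

*(i) With $N_+=\sqrt n\,\log^{2\beta+2}n$ and $N_-=\max\{n^{1/3},\sqrt{n/d}\}/\log^{2\beta+2}n$,*
$$(1-o(1))\frac{\sigma^2\tau(N_-)}n\le\mathcal M(m,n,\nu)\le(1+o(1))\frac{\sigma^2\tau(N_+)}n.$$

*(ii) Suppose the features are i.i.d. copies of a fixed sub-Gaussian $\xi$ with mean $0$ and variance $1$. Then*
$$\mathcal M(m,n,\nu)=(1+o(1))\,\frac{\sigma^2d}n\left(1-D\Big(\frac{\log n}{2d}\Big)\right).\tag{8}$$
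*If $d\to\infty$, then (8) also holds for $\mathcal M^{\rm act}$. If $d/\log n\to\infty$, then (8) equals $(1+o(1))\,s^2\sigma^2(\log n)/n$.*

*Algorithm 1 attains the upper bounds.*

For Gaussian features $D(R)=e^{-2R}$, so
$$\mathcal M=(1+o(1))\,\frac{\sigma^2\,d\,(1-n^{-1/d})}{n}.$$
When $d\ll\log n$, comparisons remove none of the classical noise term $\sigma^2d/n$. When $d\gg\log n$, the risk stops growing at $\sigma^2(\log n)/n$. Uniform $\pm1$ features have the same limit, since they also have $s=1$.

**Corollary 1.** *Under the assumptions of Theorem 4, the following hold.*

1. *Every sub-Gaussian distribution, with any dependence among its features, has $\mathcal M\asymp\min\{d,\log n\}/n$.*
2. *Every isotropic log-concave distribution has $\mathcal M=O((\log^2n)/n)$. This order is attained by $d\ge n^{1/3}$ independent centered exponential features.*
3. *Fix $p\ge1$. If the features are all multilinear monomials of degree at most $p$ in at least $\log n$ independent uniform signs, then $\mathcal M\asymp(\log^pn)/n$.*

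### B. Heavy Tails

With finitely many moments, the exponent of $n$ changes.

**Theorem 5.** *Fix $q\ge2$, and replace (1) by the conditions $|f|\le B$ and $\|u^TX\|_q\le K$ for all $|u|=1$. For every $d$ and $n\ge2$,*
$$\inf_m\mathcal M(m,n,0)\le Cn^{-q/(q+1)}\log n.$$
*Conversely, if $K$ exceeds a constant depending on $q$, then for every $n$ there is such a distribution, with $\pm1$ features, for which*
$$\inf_m\mathcal M^{\rm act}(m,n,0)\ge c\,n^{-q/(q+1)}.$$
*Here $c$ and $C$ depend only on $q,K,B,\sigma$.*

The case $q=2$ covers every isotropic distribution and gives the exponent $2/3$ of [18]. As $q\to\infty$, the exponent tends to the value $1$ of [17].

## VII. Discussion and Conclusion

Comparisons make the label complexity of least squares independent of the dimension without any model for the regression function. For light-tailed features, the remaining cost is governed by how well the features can be quantized. For i.i.d. sub-Gaussian features, it is asymptotically the variance that can be described with $\frac12\log n$ nats.

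Some gaps remain. Theorem 5 is loose by a factor $\log n$ and does not optimize the number of comparisons. For general distributions, the two sides of Theorem 4(i) need not have the same constant. Our algorithm uses more comparisons than that of [17] when the linear model does hold, and it would be useful to have one procedure that is optimal in both cases. Finally, we do not know the exact risk under Bradley–Terry or Thurstone comparisons, whose error probabilities carry numerical information of their own.

## Appendix

### A. Proof of Theorem 1

Write $\lambda_t=\log(et)$ for $t\ge1$.

**Consequences of the tail condition.** Suppose $\|\xi\|_q\le K'q^\beta$ for all $q\ge2$, where $K'\in\{K,B\}$. Take $q=4\lambda_t$ and $R=eK'q^\beta\le C\lambda_t^\beta$. Then
$$\mathbb E[\xi^2\mathbf 1\{|\xi|>R\}]\le R^{2-q}\,\mathbb E|\xi|^q\le R^2e^{-q}\le C/t^2.\tag{9}$$
Truncating $u^TX$ at $R$ and maximizing over unit $u$ gives, for every random variable $g$,
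$$|\mathbb E[Xg]|\le C\lambda_t^\beta\,\mathbb E|g|+C\|g\|_2/t.\tag{10}$$

Next let $J$ be any random variable with at most $t$ values. Write $\mathbb E[X\mid J=j]=\mu_j=|\mu_j|u_j$ with $|u_j|=1$. Then $|\mu_J|\le\mathbb E[\max_j|u_j^TX|\mid J]$, and the maximum has $L_q$ norm at most $t^{1/q}Kq^\beta$. Taking $q=r+\lambda_t$ gives, for each fixed $r\ge1$,
$$\big\|\,|\mu_J|\,\big\|_r\le C_r\lambda_t^\beta.\tag{11}$$
Also $\mathbb E|\mu_J|^2=d-\mathbb E|X-\mu_J|^2\le\tau(t)$ by (3), even if $J$ is not a function of $X$. Minkowski's inequality gives $\|\,|X|\,\|_r\le C_r\sqrt d$.

The upper bound in (4) follows from (3) and (11). For the lower bound, choose a constant integer $R$ with $\mathbb E[X_i^2\mathbf 1\{|X_i|>R\}]\le1/4$ for all $i$. Round the first $k$ coordinates to $\{-R,\dots,R\}$ and the others to $0$. Each of the first $k$ coordinates has mean squared error at most $1/2$. Hence $\tau((2R+1)^k)\ge k/2$ for all $k\le d$.

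**The tree.** Number the leaves of $T_t$ from left to right, and let $J$ be the leaf reached by a fresh point $X$. Conditionally on the tree, define
$$p_j=\Pr[J=j],\quad\mu_j=\mathbb E[X\mid J=j],\quad f_j=\mathbb E[f(X)\mid J=j],\quad h=f(X)-f_J.$$
Leaves of mass zero are ignored. For a level $y\in\mathbb R$, put
$$a_j=\Pr[J=j,\ f(X)>y],\qquad b_j=p_j-a_j,\qquad I_y=\sum_{i<j}a_ib_j.$$

**Lemma 1.** *For every $t\ge1$:*

*(a) routing a fresh point through $T_t$ takes at most $3\log t$ comparisons in expectation;*

*(b) $\mathbb E\max_jp_j^2\le C\lambda_t^2/t^2$;*

*(c) $\mathbb E\big(\sum_jp_j\mathbf 1\{p_j\le x\}\big)^2\le2(tx)^3$ for $0<x<1$;*

*(d) $\mathbb EI_y\le\nu$ for every $y$.*

*Proof.* Given $T_t$, the next pivot lands in leaf $j$ with probability $p_j$. It then has the law $P_j$ of $X$ given $J=j$. The leaf splits into masses $p_jV$ and $p_j(1-V)$, where $V$ is the probability that this pivot beats an independent draw from $P_j$.

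Among three independent draws, at most one beats both others, so $\mathbb EV^2\le1/3$. Suppose the event $\{V\le v\}$ has probability $\alpha$. Counting only wins against points of that same event gives $\alpha^2/2\le\mathbb E[V\mathbf 1\{V\le v\}]\le\alpha v$. Hence $\Pr[V\le v]\le2v$. Both facts also hold for $1-V$.

For $r\ge2$, let $\Phi_r=\sum_jp_j^r$ and $\gamma=1/(r-1)$. Since $\mathbb E[V^r+(1-V)^r]\le2/3$, one insertion lowers $\Phi_r$ in conditional expectation by at least $\Phi_{r+1}/3$. Jensen's inequality gives $\Phi_{r+1}\ge\Phi_r^{1+\gamma}$. So $z_t=\mathbb E\Phi_r(T_t)$ satisfies $z_{t+1}\le z_t(1-z_t^\gamma/3)$, and therefore $z_{t+1}^{-\gamma}\ge z_t^{-\gamma}+\gamma/3$. As $z_1=1$,
$$z_t\le\big(1+\gamma(t-1)/3\big)^{-(r-1)}.$$

Splitting leaf $j$ raises the mean depth by $p_j$. The expected increase at step $t$ is thus $\mathbb E\Phi_2\le3/(t+2)$, and summing gives (a). For (b), take $r=2+\log t$ in
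$$\mathbb E\max_jp_j^2\le z_t^{2/r}\le(3r)^2t^{-2+2/r}.$$

For (c), let $S=\sum_jp_j\mathbf 1\{p_j\le x\}$, which is initially zero. Splitting leaf $j$ raises $S$ by at most $x\mathbf 1\{p_jV\le x\}+x\mathbf 1\{p_j(1-V)\le x\}$. This has mean at most $4x^2/p_j$. An insertion into a tree with $i$ leaves therefore raises $\mathbb ES$ by at most $4x^2i$, so $\mathbb ES\le2x^2t^2$. Since $S\le tx$, (c) follows.

For (d) we use the triangle argument of [1]. Call a point *high* if $f>y$ there, and *low* otherwise. Route two independent points $X,X'$, and let
$$\Psi=I_y+\Pr[J=J',\ X\text{ high},\ X'\text{ low},\ X\text{ loses a direct comparison to }X'\mid T_t].$$
For $t=1$ we have $\Psi\le\nu$. It suffices to show that $\Psi$ is a martingale.

A new pivot changes only the contribution of pairs that it separates. Consider three independent points from $P_j$ and the three comparisons among them, and average over which point is the pivot. If the comparisons are transitive, a separating pivot orders the other two as their direct comparison does, so nothing changes. If they form a cycle, each pivot separates the other two and reverses their direct comparison. The total change is then the number of comparisons in which high beats low, minus the number in which low beats high. Around a cycle these numbers are equal. □

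**Lemma 2.** *If $t\le\nu^{-1/2}$, then $\Lambda=\mathbb E[\,|h|\mid T_t]$ satisfies $\|\Lambda\|_2\le C\lambda_t^{\beta+1}/t$.*

*Proof.* Let $\widetilde X$ be a conditionally independent copy of $X$ given $J$ and the tree. Then
$$\Lambda\le\mathbb E\big[|f(X)-f(\widetilde X)|\;\big|\;T_t\big]=\int_{\mathbb R}\sum_j\frac{2a_jb_j}{p_j}\,dy\le2\int_{\mathbb R}\sum_j\min\{a_j,b_j\}\,dy.$$
Let $j^*$ be the first index with $a_1+\dots+a_{j^*}>\sqrt{I_y}$. Then $\sum_{j<j^*}a_j\le\sqrt{I_y}$, and the definition of $I_y$ gives $\sum_{j>j^*}b_j\le\sqrt{I_y}$. Hence
$$\sum_j\min\{a_j,b_j\}\le2\sqrt{I_y}+\max_jp_j.$$
This also holds if there is no such index. By Lemma 1(b) and (d), the right side has $L_2$ norm at most $C\lambda_t/t$. The left side is also at most $\Pr[|f(X)|\ge|y|]$.

Use the first bound for $|y|\le R$ and the second otherwise, with $R$ as in (9). Minkowski's inequality gives
$$\|\Lambda\|_2\le CR\lambda_t/t+4\,\mathbb E(|f(X)|-R)_+\le C\lambda_t^{\beta+1}/t.\qquad\square$$

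**Label counts.** Given the tree, leaf $j$ receives $n_j\sim\mathrm{Bin}(n,p_j)$ labels. Given the counts too, these labels are independent, with mean $f_j$ and variance at most $\sigma^2+v_j$, where $v_j=\mathbb E[h^2\mid J=j]$. Put $\omega_j=\min\{1,3/(np_j)\}$, so that $\mathbb E\omega_J^2\le\mathbb E\omega_J\le3t/n$.

For integers $k\ge1$,
$$\frac1k\le\frac2{k+1},\qquad\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)}.$$
The binomial law satisfies $\mathbb E\frac1{n_j+1}\le\frac1{np_j}$ and $\mathbb E\frac1{(n_j+1)(n_j+2)}\le\frac1{(np_j)^2}$. Therefore, given the tree,
$$\mathbb E\frac{\mathbf 1\{n_j>0\}}{n_j}\le\min\Big\{\omega_j,\frac{1+\omega_j}{np_j}\Big\},\qquad\Pr[n_j=0]\le\omega_j.\tag{12}$$

Let $\mathbb E'$ denote expectation given $T_N$ and the labeled sample with its routes. By telescoping, $\widetilde w:=\mathbb E'\widehat w=\sum_jp_j\mu_jg_L(j)$, where the sum is over the leaves of $T_N$. Hence
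$$\mathbb E|\widehat w-w^*|^2=\mathbb E|\widetilde w-w^*|^2+\mathbb E|\widehat w-\widetilde w|^2.\tag{13}$$

**The first term of (13).** Take $t=N$ and write
$$\widetilde w-w^*=\underbrace{\sum_{j:\,n_j>0}p_j\mu_j\big(g_L(j)-f_j\big)}_{A_1}-\underbrace{\mathbb E'[Xf_J\mathbf 1\{n_J=0\}]}_{A_2}-\underbrace{\mathbb E'[Xh]}_{A_3}.$$
Given the tree and the counts, $A_1$ has mean zero and $A_2,A_3$ are fixed. So
$$\mathbb E|\widetilde w-w^*|^2\le\mathbb E|A_1|^2+2\,\mathbb E|A_2|^2+2\,\mathbb E|A_3|^2.$$

By (12),
$$n\,\mathbb E|A_1|^2\le\mathbb E\big[|\mu_J|^2(\sigma^2+v_J)(1+\omega_J)\big]\le\sigma^2\tau(N)+\sigma^2\,\mathbb E[|\mu_J|^2\omega_J]+2\,\mathbb E[|\mu_J|^2h^2].$$
By Cauchy–Schwarz and (11), $\mathbb E[|\mu_J|^2\omega_J]\le C\lambda_N^{2\beta}\sqrt{N/n}$. Every fixed moment of $h$ is bounded by a constant, so (11) and Lemma 2 give
$$\mathbb E[|\mu_J|^2h^2]\le\big(\mathbb E[|\mu_J|^4|h|^3]\big)^{1/2}(\mathbb E|h|)^{1/2}\le C\lambda_N^CN^{-1/2}.$$
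Since $n\ge N^{5/3}$, we obtain $n\,\mathbb E|A_1|^2\le\sigma^2\tau(N)+CN^{-1/10}$.

For $A_2$, let $Q=\sum_jp_j\mathbf 1\{n_j=0\}$ and $x=3(\log n)/n<1$. The probability that some leaf of mass above $x$ has no labels is at most $Ne^{-nx}\le n^{-2}$. So Lemma 1(c) gives
$$\mathbb EQ^2\le2(Nx)^3+n^{-2}\le C\lambda_n^3n^{-6/5}.$$
The variable $f_J$ obeys the same moment bounds as $f(X)$. By (9) with $t=n$, we have $\mathbb E'[|f_J|\mathbf 1\{n_J=0\}]\le C\lambda_n^\beta Q+C/n$. Then (10) with $t=n$ gives $|A_2|\le C\lambda_n^{2\beta}(Q+1/n)$. Thus
$$\mathbb E|A_2|^2\le Cn^{-11/10}\le C/(nN^{1/10}).$$

For $A_3$, (10) gives $|A_3|\le C\lambda_N^\beta\Lambda+C/N$. By Lemma 2, $\mathbb E|A_3|^2\le C\lambda_N^{4\beta+2}/N^2$.

**The second term of (13).** Now take $t=2^\ell$. By (12),
$$\mathbb E\big[(g_\ell(j)-f_j)^2\mid T_t\big]\le(\sigma^2+v_j+f_j^2)\,\omega_j.$$
A fresh point and its route are independent of the labeled sample given the tree. Hölder's inequality therefore yields
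$$\mathbb E\big[|X|^2(g_\ell(J)-f_J)^2\big]\le Cd\sqrt{t/n}\le Cd\,t^{-1/3}.$$
By Lemma 2,
$$\mathbb E[|X|^2h^2]\le\big(\mathbb E[|X|^4|h|^3]\big)^{1/2}(\mathbb E|h|)^{1/2}\le Cd\,t^{-1/3}.$$
So $\mathbb E[|X|^2(g_\ell-f(X))^2]\le Cd\,2^{-\ell/3}$, and this also holds for $\ell=-1$. The levels are independent under $\mathbb E'$, which gives
$$\mathbb E|\widehat w-\widetilde w|^2\le\sum_{\ell=0}^L\frac{\mathbb E[|X|^2(g_\ell-g_{\ell-1})^2]}{M_\ell}\le\frac{Cd}m\sum_{\ell\ge0}(\ell+1)^32^{-\ell/3}\le\frac{Cd}m.$$

**The budget.** By Lemma 1(a), steps 1 and 2 use at most $3(N+n)\log N\le3.6\,n\log n$ comparisons in expectation. Step 4 uses at most $3\log2\sum_\ell\ell M_\ell\le m/2+2N$, because $\sum_\ell\ell/(\ell+1)^3<0.45$ and $L(L+1)\le1.5N$. For $n\ge5$, the total is at most $m/2+5n\log n\le m$. □

### B. Proof of Theorem 2

We use the multivariate van Trees inequality in the following form.

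**Lemma 3** ([9])**.** *Let $\theta$ have density $\prod_{i=1}^ka^{-1}\cos^2(\pi\theta_i/(2a))$ on $[-a,a]^k$. Suppose the data have a positive likelihood, continuously differentiable in $\theta$, whose score $S$ satisfies $\mathbb E[S\mid\theta]=0$ and $\mathbb E|S|^2<\infty$. For every continuously differentiable $\psi:\mathbb R^k\to\mathbb R^k$ and every estimator $\widehat\psi$,*
$$\mathbb E|\widehat\psi-\psi(\theta)|^2\ge\frac{(\mathbb E\operatorname{div}\psi(\theta))^2}{\mathbb E|S|^2+\pi^2k/a^2}.$$

We may assume that there are exactly $N$ cells, with masses $p_j$ and centroids $\mu_j$, and that the centroids span exactly $k$ dimensions. Identify their span with $\mathbb R^k$, and let $J$ be the cell of $X$. For (6), put $u_j=\mu_j$. For (7), put $u_j=\mu_j/|\mu_j|$, or $u_j=0$ if $\mu_j=0$.

Let $\delta=B/(3N)$, and define
$$f_\theta(x)=\frac BN\Big(j-\frac12\Big)+\delta\sin(\theta^Tu_j)\qquad\text{for $x$ in cell $j$}.$$
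For every $\theta$, these values lie in $[0,B]$ and increase strictly with $j$. So one exact comparison oracle serves all $\theta$, and the estimator can simulate it.

The best linear predictor $\psi(\theta)$ is a combination of the centroids. Projecting $\widehat w$ onto their span can only help. We have
$$\operatorname{div}\psi(\theta)=\delta\sum_jp_j\,(\mu_j^Tu_j)\cos(\theta^Tu_j).$$
Under the prior of Lemma 3, the coordinates of $\theta$ are independent, centered and bounded by $a$. Hence $\mathbb E\cos(\theta^Tu)\ge1-a^2|u|^2/2$ for every $u$.

Given the estimator's internal randomness, the score is $S=\sigma^{-2}\sum_{i=1}^n\varepsilon_i\nabla_\theta f_\theta(x_i)$, where $x_i$ is the $i$th labeled point. The summands are martingale differences. Writing $J_i$ for the cell of $x_i$,
$$\mathbb E|S|^2\le\frac{\delta^2}{\sigma^2}\sum_{i=1}^n\mathbb E|u_{J_i}|^2.$$

For (6), take $a^2=2\eta\,\mathbb E|W|^2/\mathbb E|W|^4$. Then $\mathbb E\operatorname{div}\psi\ge\delta(1-\eta)\mathbb E|W|^2$. Each $J_i$ is distributed as $J$, so $\mathbb E|S|^2\le\delta^2n\,\mathbb E|W|^2/\sigma^2$.

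For (7), take $a^2=2\eta$. Then $\mathbb E\operatorname{div}\psi\ge\delta(1-\eta)\mathbb E|W|$. However the points are chosen, $\mathbb E|S|^2\le\delta^2n/\sigma^2$.

Lemma 3 and $9\pi^2/2<45$ give both bounds. □

### C. Proof of Theorem 3

Let $\chi(x)\in\{\pm1\}^d$ be the vector of signs of $x$. Let $A=\{x:|x_1|\ge t\}$ have probability $\alpha\in(0,1]$. Partition $A$ into finitely many cells, each of mass at most $\zeta$, such that $\chi$ is constant on each cell.

Draw $\theta\in\mathbb R^d$ from the prior of Lemma 3 with $a=d^{-1/2}$. Given $\theta$, give each cell an independent value $\pm B$ with mean $\frac B2\sin(\theta^T\chi)$. This defines $f$ on $A$. Set $f=-B$ elsewhere.

Let $\psi(\theta)=\mathbb E[w^*\mid\theta]$. By independence and Cauchy–Schwarz,
$$\mathbb E|w^*-\psi(\theta)|^2\le B^2\sum_{\text{cells }E}|\mathbb E[X\mathbf 1_E]|^2\le B^2\zeta d.\tag{14}$$
The signs of $X$ are independent of its absolute values, and $|\theta|\le1$. So for each $\theta$,
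$$\operatorname{div}\psi(\theta)=\frac B2\sum_{i=1}^d\mathbb E[|X_i|\mathbf 1_A]\;\mathbb E\cos(\theta^T\chi(X))\ge\frac B4\sqrt{\frac2\pi}\,\alpha d.$$

Now suppose an estimator adaptively reveals the values of cells, at most $Q$ of them in expectation. The first reveal of a cell adds a martingale difference to the score. Its conditional second moment is
$$\frac{(d/4)\cos^2(\theta^T\chi)}{1-\frac14\sin^2(\theta^T\chi)}\le\frac d3.$$
Repeated reveals add nothing, and there are finitely many cells. Thus $\mathbb E|S|^2\le dQ/3$. Lemma 3 gives
$$\mathbb E|\widehat w-\psi(\theta)|^2\ge cB^2\alpha^2\frac d{d+Q}.$$
By (14), for small enough $\zeta$ the same bound holds for $w^*$ with a smaller universal constant.

First take $\alpha=1$ and an exact comparison oracle. A label can be simulated from one revealed value and a comparison from two. So we may take $Q=n+2m$, which gives the first term.

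If $\nu>0$, next take $\alpha=\sqrt\nu$. Let the oracle rank $A$ above its complement and toss a coin for all other pairs. It can err only when both points lie in $A$, so it is admissible. It does not depend on $f$, so we may take $Q=n$. This gives the second term. □

### D. Proofs of Theorem 4 and Corollary 1

**Part (i).** Apply Theorem 1 with the largest power of two $N\le N_+$, which is allowed for large $n$. The remainder is $o(1/n)$, and $\tau(N_+)\ge c$ by (4). This proves the upper bound.

For the lower bound, take a quantizer with at most $N_-$ cells and $\mathbb E|W|^2\ge(1-1/n)\tau(N_-)$. Its span has dimension $k\le\min\{d,N_-\}$, so $kN_-^2\le n/\log^{4\beta+4}n$. By (4) and (11), $\kappa\le C\log^{4\beta}n$. Now apply (6) with $\eta=1/\log n$.

**Part (ii).** Put $G=1-D$. This function is concave and nondecreasing, with $G(0)=0$ and $1-e^{-2R}\le G(R)\le1$. We use both directions of Shannon's source coding theorem for an i.i.d. source of finite variance [3]:

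- For all $N$ and $d$, $\tau(N)\le d\,G((\log N)/d)$.
- For all $R,\epsilon>0$, there are a block length $b$ and a quantizer of $b$ coordinates with at most $e^{bR}$ cells that explains variance at least $(1-\epsilon)\,b\,G(R)$.

*Slope at zero.* We first show that $G'(0)=\lim_{R\downarrow0}G(R)/R=2s^2$. Let $P$ be the law of $\xi$. For any law $P'$ with mean $\mu$, the Donsker–Varadhan inequality gives
$$\mathrm{KL}(P'\|P)\ge\sup_\lambda\big(\lambda\mu-s^2\lambda^2/2\big)=\mu^2/(2s^2).$$
Apply this to the law of $\xi$ given $V$. We obtain
$$1-\mathbb E(\xi-V)^2\le\mathbb E\big[\mathbb E[\xi\mid V]^2\big]\le2s^2I(\xi;V),$$
so $G(R)\le2s^2R$.

Conversely, let $0<v<s^2$. There are $\lambda$ and $T$ with $\log\mathbb E[e^{\lambda\xi}\mathbf 1\{|\xi|\le T\}]>v\lambda^2/2$. Let $P'$ have the bounded density $\varphi\propto e^{\lambda\xi}\mathbf 1\{|\xi|\le T\}$ with respect to $P$, and let $\mu$ be its mean. Then
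$$H:=\mathrm{KL}(P'\|P)<\lambda\mu-v\lambda^2/2\le\mu^2/(2v).$$
In particular $\mu\ne0$ and $H>0$. Let $U$ be binary with $\Pr[U=1\mid\xi]=\epsilon\varphi(\xi)$. As $\epsilon\to0$, we have $I(\xi;U)=\epsilon H+O(\epsilon^2)$, while $V=\mathbb E[\xi\mid U]$ explains variance at least $\epsilon\mu^2$. Hence $G'(0)\ge\mu^2/H>2v$, which proves the claim. The last assertion of (ii) then follows from (8).

*Upper bound.* Let $R_n=(\log n)/(2d)$. We have $\frac12\log n\le\log N_+=(1+o(1))\frac12\log n$. The first coding bound and concavity give $\tau(N_+)\le(1+o(1))\,d\,G(R_n)$. Now use part (i).

*Lower bound.* It suffices to treat subsequences along which $R_n\to R\in[0,\infty]$, and $d$ is either constant or tends to infinity. Fix $\epsilon\in(0,1)$.

If $d$ is constant, choose a fixed quantizer with $\mathbb E|W|^2\ge(1-\epsilon)d$. By (6) with $\eta=\epsilon$, we get $\mathcal M\ge(1-o(1))(1-\epsilon)^3\sigma^2d/n$. This suffices because $G\le1$.

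If $d\to\infty$, choose $R_0\in(0,\infty)$ as follows:

- if $0<R<\infty$, take $R_0=R$;
- if $R=\infty$, take $R_0$ with $G(R_0)\ge1-\epsilon$;
- if $R=0$, take $R_0$ with $G(R_0)/R_0\ge(1-\epsilon)G'(0)$.

Take a block quantizer of length $b$ for $R_0$ and $\epsilon$. Let $k$ be the largest multiple of $b$ not exceeding $\min\{d,(1-\epsilon)(\log n)/(2R_0)\}$. Then $k\to\infty$. In the three cases, $k$ is asymptotic to $(1-\epsilon)d$, to $d$, and to $(1-\epsilon)dR_n/R_0$. Using $G(R_n)\le R_nG'(0)$ in the last case, we always have
$$k\,G(R_0)\ge(1-o(1))(1-\epsilon)^2\,d\,G(R_n).$$

Apply the block quantizer to each of the first $k/b$ blocks of coordinates. The resulting $W$ vanishes on the other coordinates and has $N\le e^{kR_0}\le n^{(1-\epsilon)/2}$ cells. Since $k=O(\log n)$, we have $kN^2=o(n)$.

Moreover, $|W|^2$ is a sum of $k/b$ i.i.d. bounded variables with a fixed law. By the law of large numbers,
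$$(\mathbb E|W|)^2=(1-o(1))\,\mathbb E|W|^2\ge(1-o(1))(1-\epsilon)\,k\,G(R_0).$$
Now (7) with $\eta=\epsilon$ gives
$$\mathcal M\ge\mathcal M^{\rm act}\ge(1-o(1))(1-\epsilon)^5\,\frac{\sigma^2d\,G(R_n)}n.$$
Letting $\epsilon\to0$ completes the proof. □

**Corollary 1.** Item 1 follows from part (i) and (4) with $\beta=1/2$. The other upper bounds follow in the same way, with $\beta=1$ and $\beta=p/2$. The latter value comes from Bonami's inequality [14]: $\|g\|_q\le(q-1)^{p/2}\|g\|_2$ for every polynomial $g$ of degree at most $p$ in uniform signs.

For the lower bound in item 2, partition according to which of the first $N=\lfloor n^{1/3}\rfloor$ coordinates is largest. Then $\mathbb E|W|\ge\mathbb E\max_{i\le N}X_i\ge\log N-1$.

For item 3, partition according to the first $\lfloor\frac13\log_2n\rfloor$ signs. Then $|W|^2$ equals the number of monomials in those signs, which is of order $\log^pn$.

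In both cases $k\le N\le n^{1/3}$, and (7) gives the claim. □

### E. Proof of Theorem 5

**Upper bound.** Let $q'=q/(q-1)$ and $N=\lceil n^{q/(2q+2)}\rceil$. Choose a multiple $n'$ of $N$ in $[n,2n]$, and a large multiple $M$ of $n'$. Draw a pool of $M$ points and merge-sort it. Since $\nu=0$, the values of $f$ are almost surely nondecreasing in the resulting order. Label $n$ independent uniform members of the pool.

We project the final estimate onto the ball of radius $B$, which contains $w^*$. The loss is then bounded, so we may ignore events whose probability vanishes as $M\to\infty$. One such event is that the labeled indices repeat. In that case we output $0$ without querying, so the estimator is of the type allowed in (2).

By the uniform law of large numbers on the sphere, we may also assume that the pool satisfies the moment condition with constant $2K$. Write $\mathbb E_M$ for the pool average, use pool norms, and put $Tg=\mathbb E_M[Xg]$. By Hölder's inequality,
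$$|Tg|\le2K\|g\|_{q'}.\tag{15}$$
Since $\mathbb E|Tf-w^*|^2\le dB^2/M$, it suffices to estimate $Tf$ conditionally on the pool.

Let $\Pi$ and $\Pi'$ average over $N$ and $n'$ equal blocks of consecutive points, respectively. Put $\mu=\Pi X$ and $r=(\Pi'-\Pi)X$. Applying (15) to block indicators gives $|\mu|\le CN^{1/q}$ and $|r|\le Cn^{1/q}\le C\sqrt n$. Decompose
$$Tf=\mathbb E_M[\mu f]+b+T(I-\Pi')f,\qquad b=\mathbb E_M[rf]=T(\Pi'-\Pi)f.$$
The average $\frac1n\sum_iY_i\mu_i$ over the labeled points estimates the first term with MSE at most $CN^{2/q}/n$.

For the other terms, write $f=-B+\int_{-B}^B\mathbf 1\{f>y\}\,dy$. Each integrand is the indicator $e$ of a terminal segment of the sorted pool. The function $(I-\Pi')e$ is bounded by $1$ and supported on one fine block. So (15) gives $|T(I-\Pi')f|\le Cn^{-1/q'}\le Cn^{-1/2}$, and we estimate this term by $0$.

Similarly, $(\Pi'-\Pi)e$ is bounded by $1$ and supported on one coarse block. Also $(\Pi'-\Pi)e=(\Pi'-\Pi)\Pi'e$, and $\Pi'e$ is a convex combination of indicators of terminal segments made of whole fine blocks. Hence $b$ lies in the convex hull $\mathcal K$ of the $n'+1$ known vectors
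$$a=2B\,T(\Pi'-\Pi)e$$
that come from such segments. By (15), each has norm at most $\rho=CN^{-1/q'}$.

Let $z=\frac1n\sum_iY_ir_i$, which has mean $b$. Let $\widehat b$ be its Euclidean projection onto $\mathcal K$. Then
$$|\widehat b-b|^2\le(z-b)^T(\widehat b-b)\le2\max_a|(z-b)^Ta|.$$
Because $\Pi'-\Pi$ is an orthogonal projection, $\|r^Ta\|_2\le\|X^Ta\|_2\le C\rho$. Also $|r^Ta|\le C\rho\sqrt n$. Each label is a bounded value plus Gaussian noise, so for all integers $l\ge2$,
$$\mathbb E|Y_i\,r_i^Ta|^l\le l!\,C^l\rho^2(\rho\sqrt n)^{l-2}.$$
Bernstein's inequality and a union bound over the $n'+1$ vectors give $\mathbb E|\widehat b-b|^2\le C\rho(\log n)/\sqrt n$.

As $M\to\infty$, the risk of $\frac1n\sum_iY_i\mu_i+\widehat b$, after the final projection, is therefore at most
$$C\left(\frac{N^{2/q}}n+\frac{N^{-1+1/q}\log n}{\sqrt n}\right)\le Cn^{-q/(q+1)}\log n.$$

**Lower bound.** Bourgain [4] proved the following for $q>2$. Any $N$ orthonormal functions bounded by $1$ contain at least $N^{2/q}$ functions $\phi_i$ such that $\|\sum_iu_i\phi_i\|_q\le K_q|u|$ for all $u$, where $K_q$ depends only on $q$. For $q=2$ this is trivial.

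Let $N$ be the largest power of two not exceeding $n^{q/(2q+2)}$. Apply the theorem to the Walsh characters of a Boolean cube with $N$ points, and keep $k=\lceil N^{2/q}\rceil$ of the selected characters. Let $X\in\{\pm1\}^k$ be their values at a uniform point. This distribution is isotropic and satisfies the moment condition with constant $K_q$.

It has at most $N$ atoms, so $W=X$ is a quantizer with at most $N$ cells and $|W|=\sqrt k$. Since $kN^2\le2n$, (7) with $\eta=1/2$ gives, for every $m$,
$$\mathcal M^{\rm act}(m,n,0)\ge ck/n\ge c\,n^{-q/(q+1)}.\qquad\square$$
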